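# Optimal rates for learning item prices from noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with one unit of each of $m$ items wants to learn prices for $n$ unit-demand buyers from $L$ samples, each perturbed adversarially by up to $\epsilon$. Vitercik and Yan bound the revenue loss by $\tilde O(nm^2(\kappa\epsilon+1/\sqrt L))$, provided that the buyers' values have $\kappa$-bounded densities. We show that independent buyers require no smoothness at all. If prices may depend on which items remain, the optimal loss is $\tilde\Theta(\min\{km\epsilon,\sqrt{k\epsilon}\}+\sqrt{nm/L})$, where $k=\min\{n,m\}$. If either independence or this adaptivity is dropped, arbitrarily small noise causes constant loss. Under the original hypotheses, we improve the bound to $\tilde O(nm^2\kappa\epsilon+\sqrt{nm/L})$ and prove that it is optimal for large $\kappa$. We also handle noise of unbounded magnitude, and we close with an application to multi-task mechanism design.

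## 1 Introduction

Sellers often choose mechanisms by optimizing over past data, and that data is rarely exact. Since revenue is discontinuous in the buyers' values, small errors can matter a great deal.

Vitercik and Yan [18] quantified this effect for three mechanism classes. For second-price auctions and single-priced lotteries, their bounds hold for every distribution and are tight in the noise level. Their theorem for item pricing is less complete: it needs a dispersion condition, its sampling term is $nm^2/\sqrt L$, and it has no matching lower bound. This paper determines the optimal rates for item pricing, with and without dispersion.

### 1.1 Summary of main contributions and overview of techniques

Table 1 lists our results. The second row improves the bound of [18] for the same algorithm and hypotheses, reducing the sample complexity from order $n^2m^4$ to order $nm$. The third row is our main theorem, which removes smoothness altogether. It assumes independent buyers (a buyer's values for different items may be arbitrarily correlated) and returns prices that depend on the set of unsold items. The last two rows show that both changes are necessary.

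| Buyers | Densities | Output | Revenue loss | Source |
|---|---|---|---|---|
| Correlated | $\kappa$-bounded | Static prices | $\tilde O(nm^2\kappa\epsilon+nm^2/\sqrt L)$ | [18] |
| Correlated | $\kappa$-bounded | Static prices | $\tilde\Theta(nm^2\kappa\epsilon+\sqrt{nm/L})$ | Thm. 3.8, Prop. 3.9 |
| Independent | Arbitrary | Adaptive prices | $\tilde\Theta(\min\{km\epsilon,\sqrt{k\epsilon}\}+\sqrt{nm/L})$ | Thm. 3.4, Prop. 3.6 |
| Independent | Arbitrary | Static prices | $\Omega(1)$ | Prop. 3.7 |
| Correlated | Arbitrary | Any truthful mechanism | $\Omega(1)$ | Prop. 3.7 |

Table 1: Worst-case loss when optimal revenue is at most 1. All rates are capped at 1. The lower bound in the second row assumes $n,m\ge2$ and $\kappa\ge 2\cdot10^4(nm)^2$.

The main difficulty comes from limited supply. Noise can move a buyer between two equally priced items. Her payment stays the same, but every later buyer now faces a different market. Discounting prices, the usual remedy for one buyer, does not prevent this.

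We instead discount each item's *margin*, which is its price minus the future revenue lost by selling it. A buyer may still switch items, but only to one that is nearly as good for the seller over the whole sale. We estimate future revenue by a pessimistic dynamic program. Although it has $2^m$ states, they all pose one-buyer problems from the same low-dimensional family, so $\tilde O(nm)$ samples suffice for constant accuracy.

### 1.2 Related research

**Discounting for one buyer:** Proportional discounts appear in Balcan et al. [2], who credit Nisan. Madarász and Prat [15] discount profit net of a given production cost, and Hart and Nisan [13] prove a sharp one-buyer bound in Wasserstein distance. Discounts that grow with an option's position in a menu are used in [1, 5]. Lemma 3.2 adapts these two devices, and the $\sqrt\epsilon$ upper bound for $n=1$ is essentially known from this work. Our contribution is the treatment of many buyers with limited supply, together with the lower bounds.

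**Inaccurate priors for many buyers:** Cai and Daskalakis [8] assume closeness in Kolmogorov distance, which additive noise does not provide. Brustle et al. [7] allow Prokhorov perturbations, but their multi-item mechanisms are only approximately Bayesian incentive compatible. Dütting and Kesselheim [9] study welfare, and Guo et al. [12] study single-item auctions.

**Learning prices without noise:** Morgenstern and Roughgarden [16] prove uniform convergence for static item prices. Nearly tight bounds are known for one item [11, 14] and for one buyer with independent item values [17]. Jin et al. [14] also analyze an empirical dynamic program, and Proposition 3.6(b) extends their single-item lower bound construction. Pricing against opportunity costs is classical in revenue management [10].

**Dispersion:** Dispersion was introduced in [3]. The idea of verifying it by uniform convergence appears in [3, 4].

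## 2 Notation

There are $n$ unit-demand buyers and one unit of each of $m$ items, so at most $k=\min\{n,m\}$ sales occur. Buyer $i$ has values $\boldsymbol v_i\in[0,1]^m$. The profile $\boldsymbol v$ is drawn from $\mathcal D$, and $\mathcal D_i$ is the law of $\boldsymbol v_i$. We write $\langle x\rangle=\max\{x,0\}$, applied coordinatewise to vectors.

Option $0$ means buying nothing, and its value, price and cost are always $0$. A buyer with values $\boldsymbol u\in\mathbb R^m$ facing prices $\boldsymbol r\in[0,\infty]^m$ takes the option $J(\boldsymbol u,\boldsymbol r)\in\{0,\dots,m\}$ that maximizes $u_j-r_j$. Ties follow a fixed priority order with option $0$ last.

Buyers arrive in the order $1,\dots,n$. A *static pricing* offers item $j$, if unsold, to buyer $i$ at a price $r_{ij}$. This is the class studied in [18]. An *adaptive pricing* offers buyer $i$ prices that may depend on the set $A$ of unsold items, and that are infinite outside $A$. Both are *truthful*, meaning dominant-strategy incentive compatible and individually rational. For randomized mechanisms we require these properties in expectation over the mechanism's coins.

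We write $\mathrm{Rev}$ for expected revenue under $\mathcal D$. Its suprema over static and adaptive pricings are $\mathrm{OPT}_{\rm s}\le\mathrm{OPT}\le k$.

## 3 Learning under adversarial noise

An adversary sees $\mathcal S=\{\boldsymbol v^{(1)},\dots,\boldsymbol v^{(L)}\}\sim\mathcal D^L$ and gives the learner $\mathcal S'=\{\boldsymbol w^{(1)},\dots,\boldsymbol w^{(L)}\}$. Let $\widehat{\mathcal D}_i$ and $\widehat{\mathcal D}'_i$ be buyer $i$'s empirical distributions in $\mathcal S$ and $\mathcal S'$.

**Noise Model:** For known $\epsilon>0$ and $\rho\ge0$, the noise is *$(\epsilon,\rho)$-bounded* if
$$\frac1L\sum_{\ell,i,j}\Big\langle\big|v^{(\ell)}_{ij}-w^{(\ell)}_{ij}\big|-\epsilon\Big\rangle\le\rho .$$
The case $\rho=0$, which we call *$\epsilon$-bounded*, is the model of [18]. A positive $\rho$ limits only the average excess, so it permits heavy tails and occasional gross errors.

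### 3.1 Robustness

We first establish a stability property and a convergence property for a single buyer when items are costly to sell. For costs $\boldsymbol c\in[0,\infty]^m$, prices $\boldsymbol r\ge\boldsymbol c$ and a distribution $P$, define
$$g_{\boldsymbol r,\boldsymbol c}(\boldsymbol u)=r_J-c_J\ \text{ with } J=J(\boldsymbol u,\boldsymbol r),\qquad \mathrm{opt}_P(\boldsymbol c)=\sup_{\boldsymbol r\ge\boldsymbol c}\mathbb E_P[g_{\boldsymbol r,\boldsymbol c}].$$
The margin $g_{\boldsymbol r,\boldsymbol c}$ is nonnegative, and it is at most $1$ on $[0,1]^m$. We write $\boldsymbol c+\tau$ for the result of adding $\tau$ to every item's cost.

The restriction $\boldsymbol r\ge\boldsymbol c$ loses nothing. Withdrawing the items priced below cost affects only buyers who were generating a negative margin. Hence every $\boldsymbol r$ that is infinite wherever $\boldsymbol c$ is infinite satisfies
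$$\mathbb E_P[r_J-c_J]\le\mathrm{opt}_P(\boldsymbol c).\tag{1}$$

**Definition 3.1.** Let $\eta\in[0,1]$ and $\tau,s\ge0$. A *discount rule* maps each pair $(\boldsymbol r,\boldsymbol c)$ with $\boldsymbol r\ge\boldsymbol c+\tau$ to prices $\boldsymbol r'\ge\boldsymbol c$. It is *$(\eta,\tau,s)$-stable* if there are $s_i\ge0$ with $\sum_is_i\le s$ such that
$$\mathbb E_P[g_{\boldsymbol r',\boldsymbol c}]\ge(1-\eta)\,\mathbb E_Q[g_{\boldsymbol r,\boldsymbol c+\tau}]-s_i$$
for every such pair, every buyer $i$, and both orderings $(P,Q)$ of $\widehat{\mathcal D}_i,\widehat{\mathcal D}'_i$.

All of our rules leave infinite prices unchanged.

**Lemma 3.2.** *Suppose the noise is $(\epsilon,\rho)$-bounded.*

*(a) For $\eta\in(0,1]$, the rule $\boldsymbol r'=\boldsymbol r-\eta(\boldsymbol r-\boldsymbol c)$ is $(\eta,2\epsilon/\eta,2\rho/\eta)$-stable.*

*(b) Give the finitely priced items distinct ranks $1,2,\dots$ in nondecreasing order of $r_j-c_j$. If $\rho=0$, the rule $r'_j=r_j-3\epsilon\cdot\mathrm{rank}(j)$ is $(0,3m\epsilon,0)$-stable.*

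*Proof.* Both rules satisfy $\boldsymbol r'\ge\boldsymbol c$. Let $\boldsymbol x,\boldsymbol y$ be $\boldsymbol v_i^{(\ell)},\boldsymbol w_i^{(\ell)}$ in either order, and put $e=\|\boldsymbol x-\boldsymbol y\|_\infty$. Let $j=J(\boldsymbol y,\boldsymbol r)$ and $j'=J(\boldsymbol x,\boldsymbol r')$. On finitely priced options, write $\boldsymbol\mu=\boldsymbol r-\boldsymbol c$ and $\boldsymbol h=\boldsymbol r-\boldsymbol r'$. Adding $y_j-r_j\ge y_{j'}-r_{j'}$ to $x_{j'}-r'_{j'}\ge x_j-r'_j$ gives
$$h_{j'}\ge h_j-2e.\tag{2}$$
If $j=0$, then $g_{\boldsymbol r',\boldsymbol c}(\boldsymbol x)\ge0=g_{\boldsymbol r,\boldsymbol c+\tau}(\boldsymbol y)$. So assume $j\ne0$, in which case $g_{\boldsymbol r,\boldsymbol c+\tau}(\boldsymbol y)=\mu_j-\tau$.

In (a), inequality (2) says $\mu_{j'}\ge\mu_j-2e/\eta$. Therefore
$$g_{\boldsymbol r',\boldsymbol c}(\boldsymbol x)=(1-\eta)\mu_{j'}\ge(1-\eta)(\mu_j-\tau)-2\langle e-\epsilon\rangle/\eta .$$
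Average over $\ell$. The resulting error terms sum over the buyers to at most $2\rho/\eta$.

In (b), give option $0$ rank $0$. Ranks are integers and $e\le\epsilon$, so (2) forces $\mathrm{rank}(j')\ge\mathrm{rank}(j)$. Thus $g_{\boldsymbol r',\boldsymbol c}(\boldsymbol x)=\mu_{j'}-h_{j'}\ge\mu_j-3m\epsilon$. Average over $\ell$. $\square$

The next lemma is uniform over costs as well as prices. We need this because our costs are computed from $\mathcal S'$, and so may depend on all of $\mathcal S$. Fix $\delta\in(0,1)$ and set
$$a=\frac{m\ln(10Lm^2)+\ln(8n/\delta)}{L}.$$

**Lemma 3.3.** *With probability $1-\delta$, for all $i$, all $\boldsymbol r\ge\boldsymbol c$, all $\alpha\in(0,1]$, and both orderings $(P,Q)$ of $\mathcal D_i,\widehat{\mathcal D}_i$,*
$$\mathbb E_P[g_{\boldsymbol r,\boldsymbol c}]\ge(1-\alpha)\,\mathbb E_Q[g_{\boldsymbol r,\boldsymbol c}]-a/\alpha .$$

*Proof.* We use two standard facts.

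1. Any $H$ affine functions on $\mathbb R^d$ have at most $\sum_{t\le d}2^t\binom Ht$ sign patterns. This is at most $(2H+1)^d$, and at most $(2\mathrm eH/d)^d$ when $H\ge d$.
2. Suppose a set family induces at most $N$ subsets on any $2L$ points. For either ordering $(P,Q)$ of the true and empirical laws, with probability $1-\delta'$ every set $B$ in the family satisfies $Q(B)-P(B)\le2\sqrt{Q(B)\ln(4N/\delta')/L}$ [6, Theorem 5.1].

Consider the sets $\{\boldsymbol u\in[0,1]^m:J(\boldsymbol u,\boldsymbol r)\in T\}$ over all $\boldsymbol r$ and $T\subseteq[m]$. Infinite prices may be replaced by $2$. On $2L$ points, the choices are determined by the signs of $Lm(m+1)$ affine functions of $\boldsymbol r$. Thus $N\le2^m(2Lm(m+1)+1)^m\le(10Lm^2)^m$.

Taking $\delta'=\delta/(2n)$ and a union bound, all of these sets satisfy
$$Q(B)-P(B)\le2\sqrt{aQ(B)}\le\alpha Q(B)+a/\alpha .$$
Apply this to $B=\{g_{\boldsymbol r,\boldsymbol c}>t\}$ and integrate over $t\in[0,1]$. $\square$

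### 3.2 Item pricing without dispersion

We can now prove our main theorem.

**Theorem 3.4.** *There is an algorithm with the following guarantee for every $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$. With probability $1-\delta$ over $\mathcal S$, given any $\mathcal S'$ with $(\epsilon,\rho)$-bounded noise, it returns an adaptive pricing $\hat\pi$ such that*
$$\mathrm{OPT}-\mathrm{Rev}(\hat\pi)\le6\sqrt{\mathrm{OPT}\,(k\epsilon+\rho)}+6\sqrt{\mathrm{OPT}\cdot\frac{n\big(m\ln(10Lm^2)+\ln(8n/\delta)\big)}{L}} .$$
*If $\rho=0$, the bound also holds with its first term replaced by $6km\epsilon$.*

Since $\mathrm{OPT}\ge\mathrm{OPT}_{\rm s}$, the output also competes with the best static prices.

*Proof.* One run of the algorithm takes a number $\alpha\in(0,1]$ and an $(\eta,\tau,s)$-stable rule. Put $\lambda=(1-\alpha)(1-\eta)$ and $U_{n+1}\equiv0$. For $i=n,\dots,1$ and each $A\subseteq[m]$, the run does the following.

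1. Set $c_j=U_{i+1}(A)-U_{i+1}(A\setminus\{j\})$ for $j\in A$, and $c_j=\infty$ for the other items.
2. Set $U_i(A)=U_{i+1}(A)+\lambda\,\mathrm{opt}_{\widehat{\mathcal D}'_i}(\boldsymbol c+\tau)$.
3. Choose $\boldsymbol r\ge\boldsymbol c+\tau$ that attains $\mathrm{opt}_{\widehat{\mathcal D}'_i}(\boldsymbol c+\tau)$ to within $a$. When buyer $i$ faces the set $A$, post the discounted prices $\boldsymbol r'$.

We check by backward induction that $U_i$ is monotone in $A$, so that the costs are nonnegative. If $U_{i+1}$ is monotone, then (1) gives
$$U_i(A)=(1-\lambda)U_{i+1}(A)+\lambda\sup_{\boldsymbol r}\mathbb E_{\widehat{\mathcal D}'_i}\big[r_J-\tau\mathbf 1_{J\ne0}+U_{i+1}(A\setminus\{J\})\big],$$
where $\boldsymbol r$ ranges over all prices that are infinite outside $A$. Enlarging $A$ enlarges this range and does not decrease any term. So $U_i$ is monotone.

Each run also yields a lower bound on its own revenue that can be computed from the data.

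**Lemma 3.5.** *Let $\pi$ be the output of a run, $\beta=s+2na/\alpha$, and $C=U_1([m])-\beta$. On the event of Lemma 3.3,*
$$\mathrm{Rev}(\pi)\ \ge\ C\ \ge\ \mathrm{OPT}-2(\alpha+\eta)\mathrm{OPT}-2k\tau-2\beta .$$

*Proof of Lemma 3.5.* Put $\beta_i=s_i+2a/\alpha$, and fix $i$ and $A$. Lemma 3.3, stability and the choice of $\boldsymbol r$ give, in that order,
$$\mathbb E_{\mathcal D_i}[g_{\boldsymbol r',\boldsymbol c}]\ge(1-\alpha)\mathbb E_{\widehat{\mathcal D}_i}[g_{\boldsymbol r',\boldsymbol c}]-\frac a\alpha\ge\lambda\,\mathbb E_{\widehat{\mathcal D}'_i}[g_{\boldsymbol r,\boldsymbol c+\tau}]-s_i-\frac a\alpha\ge\lambda\,\mathrm{opt}_{\widehat{\mathcal D}'_i}(\boldsymbol c+\tau)-\beta_i .$$
Adding $U_{i+1}(A)$ to both sides, with $J=J(\boldsymbol v_i,\boldsymbol r')$, yields
$$\mathbb E_{\mathcal D_i}\big[r'_J+U_{i+1}(A\setminus\{J\})\big]\ge U_i(A)-\beta_i .$$
Buyer $i$'s values are independent of the set $A_i$ that she faces under $\pi$. We may therefore set $A=A_i$, take expectations and sum over $i$. The $U$ terms telescope, and $\mathrm{Rev}(\pi)\ge C$.

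For the second inequality, take any $\tilde{\boldsymbol r}\ge\boldsymbol c+2\tau$ and discount it relative to the costs $\boldsymbol c+\tau$. Stability and Lemma 3.3, each used in the other direction, give
$$\mathrm{opt}_{\widehat{\mathcal D}'_i}(\boldsymbol c+\tau)\ge(1-\eta)\mathbb E_{\widehat{\mathcal D}_i}[g_{\tilde{\boldsymbol r},\boldsymbol c+2\tau}]-s_i\ge\lambda\,\mathbb E_{\mathcal D_i}[g_{\tilde{\boldsymbol r},\boldsymbol c+2\tau}]-\beta_i .$$
Hence $U_i(A)\ge U_{i+1}(A)+\lambda^2\mathrm{opt}_{\mathcal D_i}(\boldsymbol c+2\tau)-\beta_i$.

Let $\pi^*$ be any adaptive pricing, let $\boldsymbol r^*$ be its prices at $(i,A)$, and let $J=J(\boldsymbol v_i,\boldsymbol r^*)$. By (1), and then because $c_J\ge0$ and $\lambda\le1$,
$$\begin{aligned}U_i(A)&\ge U_{i+1}(A)+\lambda^2\,\mathbb E_{\mathcal D_i}\big[r^*_J-c_J-2\tau\mathbf 1_{J\ne0}\big]-\beta_i\\&\ge\mathbb E_{\mathcal D_i}\big[\lambda^2r^*_J-2\tau\mathbf 1_{J\ne0}+U_{i+1}(A\setminus\{J\})\big]-\beta_i .\end{aligned}$$
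Now telescope along the sets generated by $\pi^*$. At most $k$ sales occur, so $U_1([m])\ge\lambda^2\mathrm{Rev}(\pi^*)-2k\tau-\beta$. Take the supremum over $\pi^*$ and use $\lambda^2\ge1-2\alpha-2\eta$. $\square$

The full algorithm tries all $\alpha,\eta\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge\min\{1,\sqrt{na/k}\}$ and $\eta\ge\min\{1,\sqrt\epsilon\}$, using rule (a) of Lemma 3.2. If $\rho=0$, it also tries rule (b) with each $\alpha$. It returns the run with the largest $C$. By Lemma 3.5, its loss is at most
$$\Big(2\eta\,\mathrm{OPT}+\frac{4(k\epsilon+\rho)}\eta\Big)+\Big(2\alpha\,\mathrm{OPT}+\frac{4na}\alpha\Big)$$
for every pair tried. If $\rho=0$, the first bracket may be replaced by $6km\epsilon$.

Each bracket has the form $2t\,\mathrm{OPT}+4x/t$. If $x>\mathrm{OPT}$, then $6\sqrt{x\,\mathrm{OPT}}\ge\mathrm{OPT}$, so any claimed bound containing that term is trivial. Otherwise the grid contains a $t$ between $\sqrt{x/\mathrm{OPT}}$ and twice that value. For this $t$ the bracket is at most $6\sqrt{x\,\mathrm{OPT}}$. $\square$

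For $\epsilon$-bounded noise, Theorem 3.4 is optimal at every revenue scale: the noise term up to a constant, and the sampling term up to a logarithmic factor. All of our lower bounds allow randomized learners and are proved in Appendix A.

**Proposition 3.6.** *Fix $n,m,L\ge1$, $\epsilon>0$ and $0<R\le k$.*

*(a) For any learner that returns a truthful mechanism, there are independent buyers with $\mathrm{OPT}\le R$ and $\epsilon$-bounded noise such that $\mathrm{OPT}_{\rm s}-\mathbb E[\mathrm{Rev}]=\Omega(\min\{R,\,km\epsilon,\,\sqrt{Rk\epsilon}\})$.*

*(b) For any learner that returns an adaptive pricing, there are independent buyers with $\mathrm{OPT}\le R$ such that, even without noise, $\mathrm{OPT}_{\rm s}-\mathbb E[\mathrm{Rev}]=\Omega(\min\{R,\sqrt{Rnm/L}\})$.*

Neither adaptivity nor independence can be removed.

**Proposition 3.7.** *Fix any $\epsilon>0$ and $L\ge1$.*

*(a) For any learner that returns static prices, there are three independent buyers, four items and $\epsilon$-bounded noise such that $\mathrm{OPT}_{\rm s}-\mathbb E[\mathrm{Rev}]\ge1/10$.*

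*(b) For any learner that returns a truthful mechanism, there are two correlated buyers, two items and $\epsilon$-bounded noise such that $\mathrm{OPT}_{\rm s}-\mathbb E[\mathrm{Rev}]\ge1/5$.*

### 3.3 Guarantees via dispersion

Correlated buyers thus require a further assumption, and we adopt those of [18, Theorem 3.13 and Lemma 3.15]. Let $m\ge2$. We call an instance *$\kappa$-smooth* if:

1. each pair $(v_{ij},v_{ij'})$ with $j\ne j'$ has a joint density bounded by $\kappa$, and
2. every static pricing has revenue in $[0,1]$ on every true or noisy profile.

Put $\Gamma=\sqrt{(nm\log(2nm)+\log(1/\delta))/L}$. The analysis in [18] pays a sampling error for each of about $nm^2$ possible near-ties. We pay once, for their union.

**Theorem 3.8.** *Consider a $\kappa$-smooth instance with $\epsilon$-bounded noise. With probability $1-\delta$, any static pricing $\hat{\boldsymbol r}$ that maximizes average revenue over $\mathcal S'$ satisfies*
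$$\mathrm{OPT}_{\rm s}-\mathrm{Rev}(\hat{\boldsymbol r})\le6nm^2\kappa\epsilon+O(\Gamma).$$

*Proof.* We may take all prices finite. Let $B_{\boldsymbol r}$ be the set of profiles in which some buyer's utilities for two of the options $0,\dots,m$ differ by at most $2\epsilon$. It is a union of $n\binom{m+1}2$ slabs. Each slab has area at most $4\epsilon$ in the unit square of a pair of one buyer's values. Hence $\mathcal D(B_{\boldsymbol r})\le2nm(m+1)\kappa\epsilon\le3nm^2\kappa\epsilon$.

For $N$ profiles, membership in $B_{\boldsymbol r}$ is determined by the signs of $Nnm(m+1)$ affine functions of $\boldsymbol r\in\mathbb R^{nm}$. If the profiles are shattered, then $2^N\le(2\mathrm eN(m+1))^{nm}$. So the family $\{B_{\boldsymbol r}\}$ has VC dimension $O(nm\log(2nm))$. By uniform convergence, with probability $1-\delta/2$ every $B_{\boldsymbol r}$ contains at most a $3nm^2\kappa\epsilon+O(\Gamma)$ fraction of $\mathcal S$.

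Outside $B_{\boldsymbol r}$, the noise preserves every buyer's ranking of the options, and hence the revenue. So the average revenues of $\boldsymbol r$ over $\mathcal S$ and $\mathcal S'$ differ by at most that fraction. Also, with probability $1-\delta/2$, the average revenue over $\mathcal S$ of every static pricing is within $O(\Gamma)$ of its expectation ([16]; see [18, Equation (13)]). Thus average revenue over $\mathcal S'$ is uniformly within $3nm^2\kappa\epsilon+O(\Gamma)$ of $\mathrm{Rev}$, and its maximizer loses at most twice this. $\square$

**Proposition 3.9.** *Let $n,m\ge2$, $\kappa\ge2\cdot10^4(nm)^2$, $\epsilon>0$ and $L\ge1$. For any learner that returns static prices, there is a $\kappa$-smooth instance with $\epsilon$-bounded noise such that*
$$\mathrm{OPT}_{\rm s}-\mathbb E[\mathrm{Rev}]=\Omega\big(\min\{1,\ nm^2\kappa\epsilon+\sqrt{nm/L}\}\big).$$

### 3.4 Second-price auctions and lotteries

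Proportional discounting also extends the other two guarantees of [18] to unbounded noise, for arbitrarily correlated buyers.

A *second-price auction with non-anonymous reserves* sells each item separately to additive buyers. Bids below their reserves are removed, and the highest remaining bidder pays the larger of her reserve and the next remaining bid. A *single-priced lottery* offers each buyer one distribution over the items at one price, with unlimited supply.

Let $K=2m$ for auctions and $K=n$ for lotteries, and assume that revenue lies in $[0,1]$. We use three facts from [18]:

1. Revenue is nondecreasing in the values (Lemma 3.5 and Claim B.9).
2. Lowering every training value by at most $\epsilon'$ lowers the optimal average revenue by at most $K\epsilon'$ (Lemma 3.4 and Claim B.8, summed over items or buyers).
3. With probability $1-\delta$, average revenue over $\mathcal S$ is uniformly within $O(\Gamma)$ of expected revenue (Sections 3.2 and 3.3).

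**Theorem 3.10.** *Suppose the noise is $(\epsilon,\rho)$-bounded with $0<\rho<1$. In either class, maximize average revenue over the vectors $\langle\boldsymbol w^{(\ell)}-\epsilon\rangle$, and then multiply all reserves or prices by $1-\sqrt\rho$. With probability $1-\delta$, the loss against the best mechanism in the class is at most $2K\epsilon+4\sqrt\rho+O(\Gamma)$.*

*Proof.* Let $\eta=\sqrt\rho$, and let $M_\eta$ be the mechanism $M$ with its prices multiplied by $1-\eta$. We claim that for nonnegative profiles $\boldsymbol x,\boldsymbol y$,
$$\mathrm{rev}_{M_\eta}(\boldsymbol x)\ge(1-\eta)\,\mathrm{rev}_M(\boldsymbol y)-\|\langle\boldsymbol y-\boldsymbol x\rangle\|_1/\eta.\tag{3}$$
By additivity, it suffices to treat one item (auctions) or one buyer (lotteries). Put $p=\mathrm{rev}_M(\boldsymbol y)$. We may assume $\|\langle\boldsymbol y-\boldsymbol x\rangle\|_1<\eta p$, since otherwise the right side is nonpositive.

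A lottery is then worth at least $(1-\eta)p$ under $\boldsymbol x$, so it sells at that price. In an auction, replacing the bids of $\boldsymbol y$ below $p$ by zero leaves the revenue at $p$. The resulting profile $\boldsymbol y'$ satisfies $(1-\eta)\boldsymbol y'\le\boldsymbol x$, so scaling and fact 1 give (3).

Apply (3) with $(\boldsymbol x,\boldsymbol y)=(\boldsymbol v^{(\ell)},\langle\boldsymbol w^{(\ell)}-\epsilon\rangle)$ and with $(\boldsymbol x,\boldsymbol y)=(\langle\boldsymbol w^{(\ell)}-\epsilon\rangle,\langle\boldsymbol v^{(\ell)}-2\epsilon\rangle)$. In both cases $\|\langle\boldsymbol y-\boldsymbol x\rangle\|_1$ averages at most $\rho$. So the output's average revenue over $\mathcal S$ is at least $(1-\eta)^2Z-2\rho/\eta\ge Z-4\sqrt\rho$, where $Z\le1$ is the optimal average revenue over the vectors $\langle\boldsymbol v^{(\ell)}-2\epsilon\rangle$. Facts 2 and 3 finish the proof. $\square$

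## 4 Multi-task learning

The multi-task results of [18] cover auctions and lotteries. Lemma 3.5 extends them to item pricing.

**Setup:** There are $T$ tasks with $L$ samples each. In task $t$, the values are $v^{(\ell,t)}_{ij}=b_i^{(t)}+z_{ij}^{(\ell,t)}\in[0,1]$. The shifts $b_i^{(t)}$ are unknown. The variables $z_{ij}^{(\ell,t)}$ are independent, with laws that depend only on $(i,j)$.

**Theorem 4.1.** *One can learn adaptive pricings $\hat\pi_1,\dots,\hat\pi_T$ such that, with probability $1-2\delta$, every task $t$ satisfies*
$$\mathrm{OPT}^{(t)}-\mathrm{Rev}^{(t)}(\hat\pi_t)=\tilde O\Big(\frac k{\sqrt{Lm}}+\sqrt{\mathrm{OPT}^{(t)}\frac{nm}{LT}}\Big).$$

*Proof.* As in [18], estimate $b_i^{(t)}-b_i^{(t')}$ by $\frac1{Lm}\sum_{\ell,j}(v_{ij}^{(\ell,t)}-v_{ij}^{(\ell,t')})$. By Hoeffding's inequality, with probability $1-\delta$ all these estimates have error at most $\epsilon=\sqrt{\ln(2nT^2/\delta)/(Lm)}$. Adding them to the samples of each task $t'$ produces noisy copies of $LT$ independent samples from task $t$.

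Within one sample, the noise shifts all of a buyer's values by the same amount. The rule $\boldsymbol r'=\boldsymbol r-\epsilon$ is therefore $(0,\epsilon,0)$-stable: all item utilities rise by a common nonnegative amount, so a buyer who purchased keeps the same item. Apply Lemma 3.5 with $LT$ samples and failure probability $\delta/T$, and choose $\alpha$ as in Theorem 3.4. $\square$

When $\mathrm{OPT}^{(t)}\le1$ and $T\ge\max\{n,m\}$, error $\gamma$ needs only $\tilde O(k/\gamma^2)$ samples per task. Applying Theorem 3.4 to each task separately would use $\tilde O(nm/\gamma^2)$.

## 5 Conclusions

We determined the cost of adversarial noise in learning item prices, up to a logarithmic factor in the sampling term. For independent buyers, adaptive prices make dispersion unnecessary. For static prices or correlated buyers, some further assumption is unavoidable.

**Future directions:** (1) Our guarantees are statistical. The dynamic program solves $n2^m$ one-buyer pricing problems per run, and we make no claim of efficiency. Which approximations to OPT can be learned robustly in polynomial time? (2) Proposition 3.9 needs $\kappa$ of order at least $(nm)^2$. The optimal rate for smaller $\kappa$ remains open.

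## A Additional proofs about learning under adversarial noise (Section 3)

Each proof draws the instance at random and bounds the average loss from below. Some fixed instance then has at least that loss. Both sampling bounds use the following lemma.

**Lemma A.1.** *Let $\boldsymbol\sigma\in\{\pm1\}^{nm}$ be uniform, let $q>0$, and put $\gamma=\min\{1/2,(8Lq)^{-1/2}\}$. Suppose that flipping $\sigma_{ij}$ changes $\mathcal D$ only by exchanging the weights $q(1\pm\gamma)/2$ of two mixture components. Let $E$ be an event whose probability given $\mathcal S$ and $\boldsymbol\sigma$ does not depend on $\sigma_{ij}$. Then $\mathbb E[\sigma_{ij}\mathbf 1_E]\le1/4$.*

*Proof.* Fix the other signs. The two laws of $\mathcal S$ have KL divergence at most $Lq\gamma\ln\frac{1+\gamma}{1-\gamma}\le4Lq\gamma^2\le1/2$. By Pinsker's inequality, the two probabilities of $E$ differ by at most $1/2$. The expectation is half of their difference. $\square$

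### A.1 Independent buyers

*Proof of Proposition 3.6(a).* We may assume $\epsilon\le R/(4k)$, since at this value the claimed bound is already $\Omega(R)$. Put
$$d=\min\big\{m,\lfloor\sqrt{R/(4k\epsilon)}\rfloor\big\},\qquad b=\lceil k/25\rceil .$$

**Instance.** Buyers $i>b$ have zero values. Independently for each $i\le b$, draw a uniformly random sequence of $d$ distinct items, called her *rungs*, and a uniform $\boldsymbol\theta_i\in\{0,\epsilon\}^d$. Set $p_{ih}=2d\epsilon h+\theta_{ih}$ for $h\in[d]$, and $p_{i0}=0$. Consecutive values differ by between $d\epsilon$ and $3d\epsilon$. Also $p_{id}\le3d^2\epsilon\le R/k\le1$, so $\mathrm{OPT}\le R$.

To sample from $\mathcal D_i$, choose a height $t\in[d]$ uniformly. The buyer values each rung $h\le t$ at $p_{ih}$, and all other items at $0$. The adversary reports the same vector with $\boldsymbol\theta_i$ replaced by $\boldsymbol0$. Thus $\mathcal S'$ and the rungs are jointly independent of $\boldsymbol\theta$. Let $\bar p$ be the mean of $p_{it}$ over $t$ and $\boldsymbol\theta_i$.

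**Benchmark.** For small $\xi>0$, offer buyer $i$ only her rungs, at prices $(1-\xi)p_{ih}$. She takes the highest unsold rung at or below $t$. Call it $t-Z$, where rung $0$ means no purchase. The sold set has size at most $b-1<m/25$ and is independent of her rungs and height. Hence $\Pr[Z\ge z]\le25^{-z}$ and $\mathbb E[Z]\le1/24$. She pays at least $(1-\xi)(p_{it}-3d\epsilon Z)$. Letting $\xi\to0$,
$$\mathbb E[\mathrm{OPT}_{\rm s}]\ge b(\bar p-d\epsilon/8).$$

**Learner.** Condition on the rungs, on $\mathcal S'$ and on the learner's coins, which fixes the mechanism. The buyers' types $(t,\theta_{i1},\dots,\theta_{it})$ remain independent, with their original laws. Fix $i\le b$ and average over the other buyers. Let $u_t$ be buyer $i$'s mean utility at height $t$, with $u_0=0$. Let $y_t$ be the probability that she receives rung $t$, given height $t$ and $\theta_{it}=0$.

A type of height $t$ with $\theta_{it}=0$ can imitate the corresponding type of height $t-1$, whose values it dominates. Its mean utility is therefore at least $u_{t-1}$; for $t=1$ this is individual rationality. A type with $\theta_{it}=\epsilon$ can imitate the one with $\theta_{it}=0$, gaining an extra $\epsilon$ whenever it receives rung $t$. Therefore
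$$u_t\ge u_{t-1}+\frac{\epsilon y_t}2,\qquad\text{and so}\qquad\sum_tu_t\ge\frac\epsilon2\sum_t(d-t+1)y_t .$$
Missing rung $t$ costs a buyer of height $t$ at least $d\epsilon$ in value. Since payment is value minus utility, her expected payment is at most
$$\bar p-\frac1d\sum_{t=1}^d\Big(\frac{d\epsilon}2(1-y_t)+\frac\epsilon2(d-t+1)y_t\Big)\le\bar p-\frac\epsilon{2d}\sum_{t=1}^d(d-t+1)\le\bar p-\frac{d\epsilon}4 .$$
Buyers $i>b$ pay at most $0$. The loss is thus at least $bd\epsilon/8\ge kd\epsilon/200$, which is $\Omega(\min\{km\epsilon,\sqrt{Rk\epsilon}\})$. $\square$

*Proof of Proposition 3.6(b).* Put $q=R/(4nm)$ and $c_i=(n-i)q/4$, and take $\boldsymbol\sigma$ and $\gamma$ as in Lemma A.1. Each buyer $i$ has a nonzero value for at most one item. For each $j$, she values item $j$ at $c_i+\frac12$ with probability $q(1+\sigma_{ij}\gamma)/2$, and at $c_i+\frac14$ with probability $q(1-\sigma_{ij}\gamma)/2$. Since $mq,nq\le1/4$, this is a distribution on $[0,1]^m$. Also $\mathrm{OPT}\le nmq\le R$.

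Fix an adaptive pricing. Suppose buyer $i$ faces the set $A_i$ and prices $r_{ij}$, and chooses $J_i$. Counting the sales made before each buyer arrives gives $\sum_ic_i\mathbf 1_{J_i\ne0}=\frac q4\sum_i(m-|A_i|)$. Hence
$$\mathrm{Rev}=\sum_i\mathbb E\Big[\frac q4(m-|A_i|)+\sum_{j\in A_i}(r_{ij}-c_i)\mathbf 1_{J_i=j}\Big].$$
Given $A_i$, the term for item $j$ has mean at most $q/4$ if $r_{ij}\le c_i+\frac14$, and at most $q(1+\sigma_{ij}\gamma)/4$ otherwise. Thus
$$\mathrm{Rev}\le\frac{nmq}4+\frac{q\gamma}4\sum_{i,j}\sigma_{ij}\Pr\big[j\in A_i,\ r_{ij}>c_i+\tfrac14\big].$$
Equality holds for the static prices equal to $c_i+\frac12$ when $\sigma_{ij}=1$ and $c_i+\frac14$ otherwise. Under these prices $\Pr[j\in A_i]\ge1-nq\ge3/4$, so each summand has mean at least $3/8$.

For the learner, $A_i$ depends only on its output and on the earlier buyers. So by Lemma A.1 each summand has mean at most $1/4$. The loss is at least $nmq\gamma/32=R\gamma/128$, which is $\Omega(\min\{R,\sqrt{Rnm/L}\})$. $\square$

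### A.2 Necessity of adaptivity and independence

Assume without loss of generality that $\epsilon\le0.01$. Put $\zeta=\epsilon/100$ and draw $\theta$ uniformly from $[0,\epsilon/2]$.

*Proof of Proposition 3.7(a).* Let $h=1-\epsilon$. Each buyer has two equally likely types:

| Buyer | First type | Second type |
|---|---|---|
| 1 | $(0,0,1,0)$ | $(0,0,0,1)$ |
| 2 | $(h+\theta+2\zeta,\ h+\zeta,\ h+3\zeta,\ 0)$ | $(h+\theta+\zeta,\ h+2\zeta,\ 0,\ h+3\zeta)$ |
| 3 | $(0,1,1,0)$ | $(1,0,0,1)$ |

The adversary rounds every nonzero value up to $1$, which hides $\theta$.

Charge buyers 1 and 3 the price $1$ for every item, and charge buyer 2 the prices $(h+\theta,h,h,h)$. The first two buyers always buy, and they leave $\{2,4\}$, $\{1,2\}$ or $\{1,3\}$. Either type of buyer 3 then buys. So $\mathrm{OPT}_{\rm s}\ge3-\epsilon$.

The learner's prices, which we may take finite, are independent of $\theta$. With probability at least $0.96$ we have $|\theta-r_{21}+r_{22}|>\zeta$. Both types of buyer 2 then have the same strict preference between items 1 and 2.

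Suppose they prefer item 1, and consider the profile in which every buyer has her second type. For all three buyers to pay a positive amount, buyer 1 must take item 4, buyer 3 must take item 1, and buyer 2 must take item 2. But then buyer 2 passed over item 1 while it was available, a contradiction. If they prefer item 2, the symmetric argument applies to the profile of first types.

So one of the eight profiles has revenue at most $2$. The learner's expected revenue is at most $3-0.96/8=2.88$, and the loss is at least $0.11$. $\square$

*Proof of Proposition 3.7(b).* With equal probability, $(\boldsymbol v_1,\boldsymbol v_2)$ is
$$\big((\theta+\zeta,0),(1,1)\big)\qquad\text{or}\qquad\big((\theta,0),(\tfrac12,\tfrac12)\big).$$
The adversary reports $\boldsymbol v_1=\boldsymbol0$, which hides $\theta$. Under the prices $\boldsymbol r_1=(\theta+\zeta,1)$ and $\boldsymbol r_2=(\frac12,1)$, buyer 1 removes the cheap item exactly when buyer 2 has high values. So $\mathrm{OPT}_{\rm s}\ge3/4$.

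Fix a truthful mechanism. When buyer 1 reports $(x,0)$, let $p_+(x)\le1$ and $p_-(x)\le\frac12$ be the expected payments of buyer 2's high and low types. Let $y$ be the probability that the low type receives an item. Individual rationality gives $p_-\le y/2$, and incentive compatibility gives $1-p_+\ge y-p_-$. Hence $p_+(x)+p_-(x)\le1$.

The laws of $\theta$ and $\theta+\zeta$ share mass $0.98$. So buyer 2 pays at most $\frac12(0.98+0.02\cdot\frac32)=0.505$ on average. Buyer 1 pays at most $\epsilon$, and the loss exceeds $1/5$. $\square$

### A.3 Item pricing under dispersion

*Proof of Proposition 3.9.* It suffices to prove the two terms separately, and we may take all prices finite. Put $\nu=1/(100nm)$, so that $\nu^{-2}\le\kappa/2$. A value is *small* if it is drawn uniformly from $[0,\nu]$, independently of everything else. Sales at prices at most $\nu$ total at most $0.01$. In every true or noisy profile below, at most two buyers have a value above $\nu$, and all values are at most $0.42$. So revenue always lies in $[0,1]$.

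Given laws $F_{ij}$ with densities at most $100$, the *background distribution* picks $(i,j)$ uniformly, draws $v_{ij}\sim F_{ij}$, and makes all other values small. Its pairwise densities are at most $\nu^{-2}$. Under it,
$$\mathrm{Rev}(\boldsymbol r)\le\sum_{i,j}r_{ij}\Pr[v_{ij}\ge r_{ij}]\le\frac1{nm}\sum_{i,j}\max\big\{0.01,\ r_{ij}F_{ij}([r_{ij},1])\big\}.\tag{4}$$
If all prices exceed $\nu$, the revenue is exactly $\frac1{nm}\sum_{i,j}r_{ij}F_{ij}([r_{ij},1])$.

**Sampling term.** Take $\boldsymbol\sigma$ and $\gamma$ as in Lemma A.1 with $q=1/(nm)$. Use no noise, and the background distribution with
$$F_{ij}=\tfrac{1-\sigma_{ij}\gamma}2\,\mathrm{Unif}[0.2,0.21]+\tfrac{1+\sigma_{ij}\gamma}2\,\mathrm{Unif}[0.4,0.41].$$
The function $xF_{ij}([x,1])$ decreases on each of the two intervals. Its maximum over $x\le0.21$ is therefore $0.2$, and its maximum over $x>0.21$ is $0.2(1+\sigma_{ij}\gamma)$. Hence $\mathbb E[\mathrm{OPT}_{\rm s}]\ge0.2+0.1\gamma$.

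By (4) and Lemma A.1 with $E=\{r_{ij}>0.21\}$, the learner earns at most $0.2+0.05\gamma$. The loss is $\Omega(\min\{1,\sqrt{nm/L}\})$.

**Noise term.** We may assume $nm^2\kappa\epsilon\le1$. Put $p=nm^2\kappa\epsilon/16000$. The hypotheses on $n,m,\kappa$ give $p\ge160\epsilon$. Draw all $\theta_{ij}$ independently and uniformly from $[0,\epsilon]$.

With probability $1-p$, a profile comes from the background with $F_{ij}=\mathrm{Unif}[0.4,0.41]$. Otherwise it is a *near-tie*, generated as follows. Pick a buyer $i<n$ and an ordered pair $j\ne j'$ uniformly. Draw $X,Y\sim\mathrm{Unif}[0.4,0.41]$ and $Z\sim\mathrm{Unif}[0,\epsilon/10]$ independently, and set
$$v_{ij}=X+Z-\theta_{ij},\qquad v_{ij'}=X-\theta_{ij'},\qquad v_{nj'}=Y.$$
All other values are small. The adversary deletes the $\theta$ terms, so $\mathcal S'$ is independent of $\boldsymbol\theta$.

A given buyer and unordered pair of items form the near-tie with probability at most $8p/(nm^2)$. In that case the joint density of the two values is at most $1000/\epsilon$, which contributes at most $\kappa/2$. In every other mixture component it is at most $\nu^{-2}\le\kappa/2$. So the instance is $\kappa$-smooth.

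Under the prices $r_{ij}=0.4-\theta_{ij}$, the background yields at least $0.4-\epsilon$. In a near-tie, almost surely buyer $i$ takes $j$ and buyer $n$ takes $j'$. Hence
$$\mathrm{OPT}_{\rm s}\ge0.4(1-p)+0.8p-2\epsilon .$$

The learner's prices are independent of $\boldsymbol\theta$, and by (4) they earn at most $0.4$ from the background. In a near-tie, let $D=(\theta_{ij}+r_{ij})-(\theta_{ij'}+r_{ij'})$. Then $\Pr[|D|>\epsilon/10]\ge0.8$. Exchanging $j$ and $j'$ negates $D$, so $\Pr[D>\epsilon/10]\ge0.4$.

On that event buyer $i$ strictly prefers $j'$ to $j$. Two sales at prices above $\nu$ would require her to take $j$ and leave $j'$ for buyer $n$, so at most one such sale occurs. A near-tie therefore yields at most $0.42(2-0.4)+0.01=0.682$ on average. The loss is at least $0.118p-2\epsilon\ge p/10=\Omega(nm^2\kappa\epsilon)$. $\square$
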